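\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cn}{\mathcal{C}}
\newcommand{\Cc}{\mathcal{C}_{\rm c}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Xb}{\bar X}
\newcommand{\Yb}{\bar Y}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\point}[1]{\par\smallskip\noindent$\bullet$ {\bf #1}}

\begin{document}

\title{On the Value of Look-Ahead in\\ the Writing onto Fast Fading Dirt Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the ``Writing onto Fast Fading Dirt'' (WFFD) channel, an additive state known at the transmitter is multiplied by a fading process known at the receiver. Without fading, learning the state causally rather than in advance costs at most $0.255$ bits, whatever the state distribution. We show that no constant bound survives on--off fading. If the state is switched off with any fixed probability $0<p_0<1/2$, then for every large power $P$ there is a finitely supported state for which the non-causal capacity exceeds the causal one by at least $\log\log P-\log\log\log P-O(1)$ bits. The leading term is optimal: no state and fading of finite variance give more than $\log\log P+O(1)$. We also determine how far the constant-gap result of Rini and Shamai, for fading with a dominant value, can be carried to arbitrary states by causal pre-coding. For finitely supported fading with a value of probability above one half, this is possible exactly when zero is either the dominant value or absent. The examples are necessarily non-Gaussian: with a Gaussian state and a fixed, finitely supported fading, look-ahead is worth a bounded number of bits.
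\end{abstract}

\section*{Introduction}

Costa's ``Writing on Dirty Paper'' (WDP) theorem \cite{costa} assumes that the transmitter sees the entire state sequence before it starts to transmit. Very little depends on this assumption. A modulo pre-coder which uses only the current state comes within $\frac12\log(2\pi e/12)\approx0.254$ bits of capacity, at all powers and for all state distributions \cite{esz}. Constant-gap results for dirty paper models are therefore naturally read as statements about symbol-by-symbol pre-coding.

We ask whether this reading remains valid for the ``Writing onto Fast Fading Dirt'' (WFFD) channel of Rini and Shamai \cite{rs}, where the state is multiplied by a fading coefficient known only at the receiver. They consider a Gaussian state. When one fading value has probability at least one half, they approach capacity by superposition coding and pre-coding against that value. Since both Costa's theorem and the $0.254$ bit bound hold for every state, one may hope that a simple pre-coder is nearly optimal for every state here as well.

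This hope fails already for intermittent interference. Suppose that the transmitter knows the interfering signal, but not the channel uses in which the interfering link is blocked. We show that an arbitrarily small, fixed blocking probability makes the worst-case value of look-ahead grow as $\log\log P$, and that no fading distribution makes it grow faster.

\subsubsection*{Related Results}
The causal and non-causal capacities of a channel with state are due to Shannon \cite{shannon} and to Gel'fand and Pinsker (GP) \cite{gp}. They coincide when the receiver also knows the state; see \cite{lnw} for a recent extension to networks. For the WFFD channel, the non-causal capacity is approximated for Gaussian states in \cite{rs}, and for certain discrete states in \cite{rs2}. The converse bounds in \cite{rs} compare the outputs under different fading values, as was done for the compound model in \cite{khisti}.

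The closest comparison of the two capacities is that of Li and El Gamal \cite{sfrl}. Their strong functional representation lemma turns a GP auxiliary variable $U$ into a causal strategy at a cost of $\log(1+I(U;S))+4$ bits. A logarithmic term is known to be necessary when a \emph{prescribed} joint distribution has to be generated \cite{bg,sfrl}, and a related gap separates chromatic entropy from graph entropy \cite{ao}. These facts give no lower bound for a Gaussian channel, where a causal encoder is free to do something entirely different. We know of no earlier unbounded separation for the scalar WFFD channel.

\subsubsection*{Contributions}
Let $p_0$ be the probability that the fading is zero.

\point{Sec. \ref{sec:discrete} -- Discrete fading distributions.}
For on--off fading with $0<p_0<1/2$, we construct states for which look-ahead is worth $(1-o(1))\log\log P$ bits. These states depend on $P$ and have power at most $P^{1+\eta}$, for any fixed $\eta>0$. We then treat all finitely supported fading distributions with a value of probability above one half. If $0<p_0<1/2$, the worst-case gain has order $\log\log P$. Otherwise, we give the capacity to within a constant for every state, and attain it causally. For Gaussian states the gain is bounded under every finitely supported fading distribution.

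\point{Sec. \ref{sec:general} -- Arbitrary fading distributions.}
For all states and fadings of finite variance, look-ahead is worth at most $\log(4+\frac12\log(1+P))+10$ bits. Unlike the bound which follows directly from \cite{sfrl}, this does not depend on the state power.

\smallskip
The main technical contribution is a converse against all causal encoders. We build a state for which every nearly optimal pre-coder must reveal the length of a random prefix, both when the state is on and when it is off. The use of a random prefix to force a logarithmic overhead follows Braverman and Garg \cite{bg}. The overlap estimate in the converse is modeled on C\'ordoba's argument for Kakeya sets \cite{cordoba}.

\subsubsection*{Paper Organization}
Sec. \ref{sec:model} defines the model and Sec. \ref{sec:related} recalls earlier results. Sec. \ref{sec:discrete} treats discrete fading, Sec. \ref{sec:general} proves the general bound and Sec. \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

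\section{Channel Model}\label{sec:model}

One use of the WFFD channel is described by
\begin{equation}
Y=X+AS+Z,\qquad \E[X^2]\le P .
\end{equation}
The state $S$, the fading $A$ and the noise $Z\sim\mathcal N(0,1)$ are independent, and i.i.d. over channel uses. The receiver observes $(Y,A)$. We allow $S$ and $A$ to have any distributions of finite variance; the model in \cite{rs} is the case $S\sim\mathcal N(0,c^2)$. Logarithms are in base two.

\begin{definition}{\bf Non-causal and causal capacity.}
The non-causal capacity $\Cn$ allows each input to depend on the message and on all the states. The causal capacity $\Cc$ allows it to depend on the message and on the past and present states.
\end{definition}

Call $(U,X)$ \emph{admissible} if $(U,S)$ is independent of $(A,Z)$, $I(U;S)<\infty$, $X$ is a function of $(U,S)$ and $\E[X^2]\le P$. Call it \emph{causal} if, moreover, $U$ is independent of $S$. We use the standard formulas \cite{gp,shannon}
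\begin{equation}\label{eq:capacities}
\Cn=\sup_{\rm admissible}\big[I(U;Y|A)-I(U;S)\big],\qquad
\Cc=\sup_{\rm causal}I(U;Y|A).
\end{equation}

\begin{definition}{\bf Value of look-ahead.}
For a given fading distribution, $G(P)$ is the supremum of $\Cn-\Cc$ over all state distributions.
\end{definition}

We write $H_1(\xi|U)=H(\fl\xi\,|\,U)$ for the entropy of a real random variable at the resolution of the noise.

\begin{lem}{\bf Elementary entropy bounds.}\label{lem:facts}
\begin{enumerate}
\item[(a)] If $N$ is integer-valued, then $H(N)\le\log(1+\E|N|)+3$.
\item[(b)] $H_1(\xi|U)$ changes by $O(1)$ when $\xi$ is multiplied by a fixed non-zero number, shifted by a function of $U$, or perturbed by a term of mean modulus $O(1)$. If $Z\sim\mathcal N(0,1)$ is independent of $(\xi,U)$, then $h(\xi+Z|U)=H_1(\xi|U)+O(1)$.
\item[(c)] $\E[\xi^+]\le\log(1+\E[2^\xi])$. In particular, an information density $\iota$ satisfies $\E[\iota^+]\le\E[\iota]+1$.
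\item[(d)] If two strings of the same length, at most $n$, over alphabets of size at most $k$ differ in at most $N$ places, the entropy of one given the other is at most $\E[N]\log(2nk)+1$.
\end{enumerate}
\end{lem}

Suppose now that $A$ has finite support, with $p_a=\Pr[A=a]$, and that $P\ge1$. Split the state into a coarse and a fine part,
\begin{equation}\label{eq:split}
S=\rho K+F,\qquad \rho=\sqrt P,\quad K\in\Z,\quad 0\le F<\rho .
\end{equation}
The receiver essentially learns $K$ when $A\neq0$, but not when $A=0$. Accordingly, define the \emph{loss} of an admissible pair as
\begin{equation}\label{eq:loss}
\Loss=I(U;S|K)+p_0\big[I(U;K)+H_1(X|U)\big]+\sum_{a\ne0}p_aH_1(X+aF|K,U).
\end{equation}

\begin{lem}{\bf Capacity in terms of the loss.}\label{lem:loss}
Let $A$ have finite support and $P\ge1$. Every admissible pair satisfies
\[
I(U;Y|A)-I(U;S)\le\log\rho-\Loss+O(1).
\]
Conversely, if an admissible pair has $-\rho\le X\le0$, then $\Cn\ge\log\rho-\Loss-O(1)$, and the same holds for $\Cc$ if the pair is causal. The constants depend only on the fading distribution.
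\end{lem}
\begin{IEEEproof}
Both lemmas are proved in App. \ref{app:basic}.
\end{IEEEproof}

\section{Related Results}\label{sec:related}

\point{The WDP channel.}
When $A$ is constant, every state distribution gives \cite{costa,esz}
\[
\tfrac12\log(1+P)-\tfrac12\log\tfrac{2\pi e}{12}\le\Cc\le\Cn=\tfrac12\log(1+P).
\]

\point{The WFFD channel with a Gaussian state.}
If a non-zero fading value has probability $p_*\ge1/2$ and the state is strong, the approximate capacity in \cite[Sec. III]{rs} is $\frac{p_*}2\log(1+P)$, with a gap depending on the fading distribution. Our proofs do not rely on this result.

\point{Functional representations.}
We use the following two theorems for the upper bounds on $\Cn-\Cc$.

\begin{thm}{\bf Strong functional representation \cite{sfrl}.}\label{th:sfrl}
If $I(U;S)<\infty$, there is $T$ independent of $S$ such that $U$ is a function of $(T,S)$ and $H(U|T)\le I(U;S)+\log(1+I(U;S))+4$.
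\end{thm}

\begin{thm}{\bf Poisson matching \cite{pml}.}\label{th:pml}
Let $\{(u_i,\theta_i)\}$ be a Poisson process whose intensity is the product of a probability measure $\mu$ and Lebesgue measure on $[0,\infty)$. Let $f,g$ be probability densities with respect to $\mu$. Let $j$ minimize $\theta_i/f(u_i)$, and let $N$ be the rank of $j$ when the points are sorted by increasing $\theta_i/g(u_i)$. Then $u_j$ has density $f$ and $\E[N|u_j]\le1+f(u_j)/g(u_j)$.
\end{thm}

\section{WFFD channel with a discrete fading distribution}\label{sec:discrete}

In this section $A$ has finite support. Constants in $O(\cdot)$ may depend on the fading distribution and on the parameter $\eta$ below, but not on $P$ or on the state.

\subsubsection{On--off fading}

\begin{thm}{\bf Value of look-ahead under on--off fading.}\label{th:onoff}
Let $A\in\{0,1\}$ with $0<p_0<1/2$, and fix $0<\eta\le1$. For every sufficiently large $P$ there is a finitely supported state with $S^2\le P^{1+\eta}$ such that
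\begin{equation}\label{eq:main}
\Cn-\Cc\ge\log\log P-\log\log\log P-O(1).
\end{equation}
\end{thm}

We first describe the state. Fix a real $\beta>1$, let $d\ge2$ be the least integer with $d/(d-1)<\beta$, and let $b\ge2$ be an integer, to be chosen large in terms of $\beta$. For large $n$, put
\[
\delta=n^{-b},\qquad r=\log(1/\delta),\qquad \ell=\delta^{-10d}.
\]
By Chebyshev's estimates there are distinct primes $\ell_1,\dots,\ell_n$ in $[\ell,2\ell]$. Let $m$ be their product, and identify $\Z_m$ with $\Z_{\ell_1}\times\dots\times\Z_{\ell_n}$. We call the $n$ coordinates \emph{blocks}.

\begin{lem}{\bf Masks with independent translates.}\label{lem:mas}
For large $n$, each $\Z_{\ell_i}$ has subsets $\M_i^0,\M_i^1$ with the following property. Whenever $E_0,E_1\subset\Z_{\ell_i}$ have at most $d$ elements each, the fraction of $x\in\Z_{\ell_i}$ with $E_0-x\subset\M_i^0$ and $E_1-x\subset\M_i^1$ lies between $(1-\frac1n)\delta^{|E_0|+|E_1|}$ and $(1+\frac1n)\delta^{|E_0|+|E_1|}$.
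\end{lem}
\begin{IEEEproof}
Put each element in each set independently with probability $\delta$. The fraction has mean $\delta^{|E_0|+|E_1|}\ge\delta^{2d}$, and each of the $2\ell_i$ choices affects it by at most $d/\ell_i$. By McDiarmid's inequality \cite{mcd}, it leaves the stated range with probability at most
\[
2\exp\big(-\ell_i\delta^{4d}/(nd)^2\big)\le2\exp\big(-\sqrt{\ell_i}/d^2\big).
\]
A union bound over the at most $(\ell_i+1)^{2d}$ pairs $(E_0,E_1)$ completes the proof.
\end{IEEEproof}

Draw a length $L$ uniformly from $\{1,\dots,n\}$, a uniform prefix $B\in\{0,1\}^L$, and an independent uniform shift $\Theta\in\Z_m$. Given these, draw the blocks of $F\in\Z_m$ independently, with $F_i$ uniform on
\begin{equation}\label{eq:state}
\begin{cases}
\M_i^{B_i}+B_i\Theta_i & \text{if } i\le L,\\
\M_i^0\cap(\M_i^1+\Theta_i) & \text{if } i>L.
\end{cases}
\end{equation}
Thus a block can be placed in the mask $\M_i^0$ by leaving it alone, or in the mask $\M_i^1$ by subtracting $\Theta_i$. In the first $L$ blocks the prefix says which choice to make. In the others either choice works.

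Accordingly, let $U\in\{0,1\}^n$ consist of $B$ followed by independent fair bits, and write $U\Theta=(U_i\Theta_i)_{i\le n}$. Then $U$ is uniform and independent of $\Theta$, and $F-U\Theta$ lies in $\prod_i\M_i^{U_i}$. Hence
\begin{equation}\label{eq:aux}
I(U;L,B)=\E[L],\qquad H(F-U\Theta\,|\,U)\le h_0+2,\qquad\text{where } h_0=\log m-rn .
\end{equation}
The next lemma is the heart of the converse.

\begin{lem}{\bf Entropy cost of pre-coding one symbol.}\label{lem:key}
Let $b$ be sufficiently large in terms of $\beta$, and then let $n$ be sufficiently large. Let $\Xb\in\Z_m$ have any joint distribution with $(L,B,\Theta,F)$, and put $\Yb=\Xb+F$. Then
\begin{align}
H(\Xb)+\beta H(\Yb|L,B,\Theta)&\ge h_0+\E[L]+\log n-O(1),\label{eq:keya}\\
H(\Xb)+\beta H(\Yb|\Theta)&\ge h_0+(1+\beta)\big(\E[L]+\log n\big)-O(1),\label{eq:keyb}
\end{align}
with constants depending only on $\beta$.
\end{lem}
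\begin{IEEEproof}
See App. \ref{app:key}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Th. \ref{th:onoff}]
Take $\beta=p_1/p_0>1$, and let $n$ be the largest integer with $n2^n(2\ell)^n\le P^{\eta/2}$. Since $\log\ell=10db\log n$,
\begin{equation}\label{eq:n}
\log n=\log\log P-\log\log\log P+O(1).
\end{equation}
Represent $\Z_m$ by $\{0,\dots,m-1\}$ and set $S=\rho\,\Theta+F$. As $m\le P^{\eta/2}\le\rho$, this agrees with \eqref{eq:split} for $K=\Theta$, and $S^2\le P^{1+\eta}$.

\point{Non-causal achievability.}
Use the variable $U$ above and
\begin{equation}\label{eq:input}
X=-\big[(F-U\Theta)\bmod m\big]\in[-\rho,0].
\end{equation}
Given $(K,U)$, the integer $X+F$ is known modulo $m$, so it takes at most two values. Also $I(U;K)=0$ and $I(U;S|K)\le I(U;L,B)$. By \eqref{eq:aux} and Lem. \ref{lem:loss},
\begin{equation}\label{eq:inner}
\Cn\ge\log\rho-p_0h_0-\E[L]-O(1).
\end{equation}

\point{Causal converse.}
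Let $(T,X)$ be any causal pair. We may take $T$ independent of $(L,B,\Theta,F)$. Put $\Xb=\fl X\bmod m$, so that $\Yb=\fl{X+F}\bmod m$. Then
\[
\Loss\ge p_0H(\Xb|T)+p_1H(\Yb|\Theta,T).
\]
Apply \eqref{eq:keyb} for each value of $T$. Since $p_0(1+\beta)=1$, Lem. \ref{lem:loss} gives
\begin{equation}\label{eq:outer}
\Cc\le\log\rho-p_0h_0-\E[L]-\log n+O(1).
\end{equation}
Combining \eqref{eq:n}, \eqref{eq:inner} and \eqref{eq:outer} proves \eqref{eq:main}.
\end{IEEEproof}

\begin{rem}
The coefficient of $\log\log P$ does not shrink with $p_0$. Rare outages are enough to make the masks worth using, because each block placed in a mask gains $p_0r\gg1$ bits. The choice of masks is then paid for in every channel use: the receiver sees the masks when the state is off, and the shift $U\Theta$ when it is on. With look-ahead, this choice costs $\E[L]$ bits. Without it, the cost is at least $\E[L]+\log n-O(1)$.
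\end{rem}

\subsubsection{Fading distributions with a dominant value}
Let $a_*$ be a most likely fading value and $p_*$ its probability. Rescaling the state, we may assume that $a_*\in\{0,1\}$.

\begin{thm}{\bf Arbitrary states under a dominant fading value.}\label{th:mode}
Let $A$ have finite support.
\begin{enumerate}
\item[(i)] Suppose that $p_*\ge1/2$, and that $a_*=0$ or $p_0=0$. For every $P\ge1$ and every state, both $\Cn$ and $\Cc$ equal
\begin{equation}\label{eq:approx}
\tfrac12\log P-(1-p_*)H_1(F|K)+O(1).
\end{equation}
\item[(ii)] Suppose that $p_*>1/2$, $a_*=1$ and $p_0>0$, and fix $0<\eta\le1$. For every sufficiently large $P$ there is a finitely supported state with $S^2\le P^{1+\eta}$ such that
\[
\Cn-\Cc\ge p_0(\log\log P-\log\log\log P)-O(1).
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Write $e_a=H_1(X+aF|K,U)$ and $H_*=H_1(F|K)$. We pair fading values as in \cite{rs,khisti}. For $a\ne a_*$, the integers $\fl{X+aF}$ and $\fl{X+a_*F}$ leave only $O(1)$ possibilities for $\fl F$. Hence
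\begin{equation}\label{eq:pair}
e_a+e_{a_*}\ge H_*-I(U;S|K)-O(1).
\end{equation}

\point{Part (i).}
Since $p_*\ge1-p_*$, \eqref{eq:loss} and \eqref{eq:pair} give
\[
\Loss\ge I(U;S|K)+\sum_{a\ne a_*}p_a(e_a+e_{a_*})\ge(1-p_*)H_*-O(1).
\]
Under either hypothesis, the causal pair with $U$ constant and $X=-a_*F$ has loss $(1-p_*)H_*+O(1)$. Lem. \ref{lem:loss} now yields \eqref{eq:approx}.

\point{Part (ii).}
Let $w=1-p_*-p_0$ and $\beta=(p_*-w)/p_0$. We have $\beta>1$ because $p_*>1/2$. Choose $n$ and $F$ as in the proof of Th. \ref{th:onoff}. This time let $K\in\{0,\dots,n2^nm-1\}$ be an injective function of the whole triple $(L,B,\Theta)$, and set $S=\rho K+F$.

The input \eqref{eq:input} has $I(U;S|K)=0$, $I(U;K)=\E[L]$, $e_1\le1$, and $e_a\le H_*$ for all $a$. Its loss is at most $p_0(h_0+\E[L])+wH_*+O(1)$. For a causal pair $(T,X)$, on the other hand, \eqref{eq:pair} and then \eqref{eq:keya} give
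\begin{align*}
\Loss&\ge p_0\big[H_1(X|T)+\beta e_1\big]+wH_*-O(1)\\
&\ge p_0\big(h_0+\E[L]+\log n\big)+wH_*-O(1).
\end{align*}
The claim follows from Lem. \ref{lem:loss} and \eqref{eq:n}.
\end{IEEEproof}

\subsubsection{Gaussian states}
The phenomenon cannot occur in the setting of \cite{rs} for any fixed, finitely supported fading.

\begin{thm}{\bf Bounded gain for Gaussian states.}\label{th:gauss}
For every finitely supported fading distribution, $\Cn-\Cc=O(1)$ uniformly over $P\ge1$ and over the states $S\sim\mathcal N(0,c^2)$.
\end{thm}
\begin{IEEEproof}
A Gaussian state is nearly uniform at small scales, so a non-causal scheme can be imitated by translates of a single distribution. The translations can be hidden from one fading value, and this saving absorbs the logarithmic term in Th. \ref{th:sfrl}. The details are in App. \ref{app:gauss}.
\end{IEEEproof}

\section{WFFD channel with an arbitrary fading distribution}\label{sec:general}

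\begin{thm}{\bf Upper bound on the value of look-ahead.}\label{th:upper}
For every $P>0$ and all state and fading distributions of finite variance,
\[
\Cn-\Cc\le\log\big(4+\tfrac12\log(1+P)\big)+10 .
\]
\end{thm}
\begin{IEEEproof}
We follow the conversion in \cite{sfrl}, but charge only for the part of the state which the receiver cannot see. Put $\varrho=\sqrt{1+P}$ and $J=(A,\fl{AS/\varrho})$. Let $(U,X)$ be admissible, with rate $R=I(U;Y|A)-I(U;S)\ge0$. We have
\[
I(U;S)=I(U;J)+I(U;S|J),\qquad I(U;Y|A)\le I(U;J)+I(U;Y|J).
\]
Writing $I=I(U;S|J)$, it follows that $R\le I(U;Y|J)-I$. The variable $Y-\varrho\fl{AS/\varrho}$ has second moment at most $4\varrho^2$, so
\[
I\le I(U;Y|J)\le h(Y|J)-h(Z)\le1+\log\varrho .
\]

Let $T$ be the Poisson process of Th. \ref{th:pml} with $\mu=P_U$, independent of $(S,A,Z)$. Select $U$ from $T$ using the density $f$ of $P_{U|S}$. This preserves the joint distribution of $(U,S,A,X,Y)$, and makes $(T,X)$ a causal pair. Let $N$ be the rank of the selected point under the density $g$ of $P_{U|J}$, so that $U$ is a function of $(T,J,N)$. The information density $\iota=\log(f(U)/g(U))$ has mean $I$. By Th. \ref{th:pml}, Jensen's inequality and Lem. \ref{lem:facts}(c),
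\[
\E[\log N]\le\E[\log(1+2^\iota)]\le I+2 .
\]
Lem. \ref{lem:facts}(a) now gives
\[
H(N)\le\E\fl{\log N}+H(\fl{\log N})\le I+\log(3+I)+5 .
\]
It also gives $H(J|Y,A)\le5$, because $\E\big|\fl{Y/\varrho}-\fl{AS/\varrho}\big|\le2$. Therefore
\[
I(T;Y|A)\ge I(T;Y|J)-5\ge I(U;Y|J)-H(N)-5\ge R-\log(4+\log\varrho)-10 .
\]
Taking the supremum over admissible pairs completes the proof.
\end{IEEEproof}

\subsubsection*{Discussion}
For on--off fading, Ths. \ref{th:onoff}, \ref{th:mode}(i) and \ref{th:upper} show that, as $P\to\infty$,
\[
G(P)=\begin{cases}(1+o(1))\log\log P & \text{if } 0<p_0<1/2,\\ O(1) & \text{if } p_0=0\text{ or }p_0\ge1/2.\end{cases}
\]
For any finitely supported fading with $p_*>1/2$, Ths. \ref{th:mode} and \ref{th:upper} give the same dichotomy, with $\Theta(\log\log P)$ in the first case.

Some questions remain open. Our bounds for on--off fading differ by $\log\log\log P+O(1)$. When the fading has further values, we only place the leading coefficient between $p_0$ and $1$. We also do not know whether look-ahead can have unbounded value for a Gaussian state and a fading distribution of infinite support.

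\section{Conclusions}\label{sec:conclusion}

For a Gaussian state and finitely supported fading, the capacity of the WFFD channel can be approached to within a constant without look-ahead. When one fading value has probability above one half, this extends to all states exactly when zero is the dominant value or does not occur. If an otherwise constant interfering link is blocked with any fixed probability in $(0,1/2)$, the worst-case price of causality is $(1+o(1))\log\log P$ bits. To first order, no fading distribution makes it larger.

\appendices

\section{Proofs of Lem. \ref{lem:facts} and Lem. \ref{lem:loss}}\label{app:basic}

\point{Lem. \ref{lem:facts}.}
For (a), compare $|N|$ with the geometric distribution of the same mean, and add one bit for the sign. The first claim in (b) follows from (a) and from the fact that a fixed dilation of a unit interval meets $O(1)$ unit cells. For the second claim, note that $h(\xi+Z|U)\le H_1(\xi+Z|U)$, while
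\[
h(\xi+Z|U)-h(Z)=I(\xi;\xi+Z|U)\ge H_1(\xi|U)-H(\fl{\xi+Z}-\fl\xi).
\]
For (c), apply Jensen's inequality to $\xi^+\le\log(1+2^\xi)$, and use $\E[2^{-\iota}]\le1$. For (d), describe each difference by a continuation bit, a position and a symbol, and end with a stop bit.

\point{Lem. \ref{lem:loss}, converse.}
Let $Y_a=X+aS+Z$ and $\tilde Y_a=X+aF+Z$, so that $\E[\tilde Y_a^2]=O(\rho^2)$. By the maximum entropy property of the Gaussian distribution and Lem. \ref{lem:facts}(b),
\begin{align*}
I(U;Y_0)&\le\log\rho-H_1(X|U)+O(1),\\
I(U;Y_a)&\le I(U;K)+I(U;\tilde Y_a|K)\\
&\le I(U;K)+\log\rho-H_1(X+aF|K,U)+O(1).
\end{align*}
Average over $a$, using the second bound for $a\neq0$, and subtract $I(U;S)=I(U;K)+I(U;S|K)$.

\point{Lem. \ref{lem:loss}, achievability.}
Let $V$ be uniform on $[0,\rho]$ and independent of everything else. Use the auxiliary variable $U'=(U,V)$ and the input $X+V$, which has modulus at most $\rho$. Then $I(U';S)=I(U;S)$, and causality is preserved. Define $Y_a$ and $\tilde Y_a$ using the new input. Both $h(Y_0)$ and $h(\tilde Y_a|K)$ are at least $h(V)=\log\rho$. For $a\ne0$, Lem. \ref{lem:facts}(a) gives $H(K|Y_a)=O(1)$, and so
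\[
I(U';Y_a)\ge I(U;K)+I(U';\tilde Y_a|K)-O(1).
\]
Thus each inequality in the converse is reversed up to $O(1)$.

\section{Proof of Lem. \ref{lem:key}}\label{app:key}

All implied constants in this appendix depend only on $\beta$; in particular, they do not depend on $b$. We write $\mathsf p$ for probability mass functions. Define
\[
\gamma=H(\Yb|L,B,\Theta),\qquad
\Delta=H(\Xb|L)-h_0-\E[L]+\beta\gamma,\qquad D=\max\{\Delta,1\}.
\]
We show that $\Delta$ is bounded below, and that a small $\Delta$ forces both $\Xb$ and $(\Yb,\Theta)$ to reveal $L$.

Let $W=(L,B,\Theta,\Yb)$. For $i\le L$ define the offset $\Omega_i=\Yb_i-B_i\Theta_i$. For a value $w=(t,u,\theta,y)$ of $W$, put
\[
f_w(x)=m\Pr[F=y-x\mid L=t,B=u,\Theta=\theta].
\]

\point{Step 1: overlaps.}
Consider $d$ values $w_1,\dots,w_d$ with a common length $t$, and let
\[
\Gamma=\frac1m\sum_{x\in\Z_m}\prod_{j=1}^df_{w_j}(x).
\]
Call a block $i\le t$ \emph{mismatched} if the $d$ corresponding pairs $(B_i,\Omega_i)$ are not all equal. Call a block $i>t$ \emph{resonant} if some non-trivial combination of the $d$ corresponding shifts $\Theta_i$, with coefficients in $\{0,\pm1\}$, is zero. Let $N_{\rm mis}$ and $N_{\rm res}$ count these blocks. We claim that
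\begin{equation}\label{eq:overlap}
\log\Gamma\le(d-1)rn-rN_{\rm mis}+(d-1)rN_{\rm res}+O(1).
\end{equation}

Indeed, $\Gamma$ is a product of one factor per block. Lem. \ref{lem:mas} evaluates each factor up to a ratio $1+O(1/n)$, as follows.

For $i\le t$, the support condition is $\Omega_i-x_i\in\M_i^{B_i}$. The factor is thus $\delta^{k-d}$, where $k$ is the number of distinct pairs $(B_i,\Omega_i)$. Here $k\ge2$ if the block is mismatched, and $k=1$ otherwise.

For $i>t$, the support conditions are $\Yb_i-x_i\in\M_i^0$ and $\Yb_i-\Theta_i-x_i\in\M_i^1$. The factor is thus $\delta^{k-2d}$, where $k\ge2$ is the number of vertices of the bipartite multigraph formed by the $d$ edges $(\Yb_i,\Yb_i-\Theta_i)$. Along any cycle, including a double edge, the alternating sum of the shifts is zero. In a non-resonant block the graph is therefore a forest, and $k\ge d+1$. This proves \eqref{eq:overlap}.

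Now set $\omega=2^{rN_{\rm mis}/2+rN_{\rm res}}$, and let $W_1,\dots,W_d$ be \emph{independent} copies of $W$ given $L=t$. The count $N_{\rm mis}$ is at least the number of blocks whose $d$ prefix bits are not all equal. With this substitution, the bound on $\omega\Gamma$ from \eqref{eq:overlap} involves only the prefixes and the shifts, which are independent across blocks. A block is resonant with probability at most $3^d/\ell$. Since $\delta^{1/2}\le1/n$,
\begin{equation}\label{eq:moment}
\E[\omega\Gamma]\le O(1)\,2^{(d-1)rn}\big(2^{1-d}+\delta^{1/2}\big)^t\Big(1+\frac{3^d}{\ell\delta^{d}}\Big)^{n-t}=O\big(2^{(d-1)(rn-t)}\big).
\end{equation}

\point{Step 2: change of measure.}
From now on, let $W_1,\dots,W_d$ be copies of $W$ which are \emph{conditionally independent given $(L,\Xb)$}. Define
\[
\xi=\log\mathsf p(\Xb|L)+h_0+L,\qquad
\iota_j=\log\frac{m\,\mathsf p(\Xb|W_j)}{f_{W_j}(\Xb)} .
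\]
Then $\E[\xi]=\beta\gamma-\Delta$. Each $\iota_j$ is an information density, with mean $I(F;\Yb|L,B,\Theta)\le\gamma$.

Given $L=t$, the joint mass function of $(\Xb,W_1,\dots,W_d)$ is $\mathsf p(x|t)^{1-d}\prod_j\mathsf p(w_j|t)\mathsf p(x|w_j)$. On its support, this equals
\begin{equation}\label{eq:change}
2^\Lambda\cdot\frac1m\prod_{j=1}^d\mathsf p(w_j|t)f_{w_j}(x),\qquad
\Lambda=\sum_j\iota_j-(d-1)(\xi+rn-t).
\end{equation}
Hence \eqref{eq:moment} implies
\begin{equation}\label{eq:Xi}
\E[2^\Xi]=O(1),\qquad\text{where }\ \Xi=\log\omega+(d-1)\xi-\sum_j\iota_j .
\end{equation}
By Jensen's inequality, $\E[\Xi]\le O(1)$, and therefore
\[
\E[\log\omega]+\big((d-1)\beta-d\big)\gamma\le(d-1)\Delta+O(1).
\]
The coefficient of $\gamma$ is positive by the choice of $d$. We conclude that $\Delta\ge D-O(1)$ and that
\begin{equation}\label{eq:small}
\gamma+r\,\E[N_{\rm mis}]+r\,\E[N_{\rm res}]=O(D).
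\end{equation}
Moreover, $(d-1)\xi\le\Xi+\sum_j\iota_j$. So \eqref{eq:Xi} and Lem. \ref{lem:facts}(c) give $\E[\xi^+]=O(D)$. As $\E[\xi]\ge-\Delta$, it follows that
\begin{equation}\label{eq:xi}
\E|\xi|=O(D).
\end{equation}

\point{Step 3: the prefix nearly determines the offsets.}
Apply the log-sum inequality to \eqref{eq:change}, summing over $x$. This gives
\[
\sum_{j=2}^dI(W_j;W_1,\dots,W_{j-1}|L)\le\E[\Lambda]+\E[\log\Gamma].
\]
By symmetry, the left side is at least $(d-1)I(W_1;W_2|L)$. By \eqref{eq:overlap}, \eqref{eq:small} and \eqref{eq:xi}, the right side is at most $(d-1)\E[L]+O(D)$.

The strings $(B_i,\Omega_i)_{i\le L}$ of $W_1$ and $W_2$ differ in at most $N_{\rm mis}$ places, and $\log(8n\ell)=O(r)$. Hence Lem. \ref{lem:facts}(d) and \eqref{eq:small} give
\[
H(B,\Omega|L)\le I(W_1;W_2|L)+\E[N_{\rm mis}]\log(8n\ell)+1\le\E[L]+O(D).
\]
Since $H(B|L)=\E[L]$, we obtain
\begin{equation}\label{eq:offset}
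H(\Omega|L,B)=O(D).
\end{equation}

\point{Step 4: the output nearly determines the prefix.}
Let $B'$ be a conditionally independent copy of $B$ given $(L,\Theta,\Yb)$. Put $\Omega_i'=\Yb_i-B_i'\Theta_i$, and let $N'$ be the Hamming distance between $B$ and $B'$. Wherever $B_i\ne B_i'$, we have $\Theta_i=\pm(\Omega_i-\Omega_i')$. Using Lem. \ref{lem:facts}(d) and \eqref{eq:offset},
\begin{align*}
\log m&=H(\Theta|L,B)\\
&\le H(B'|L,B)+2H(\Omega|L,B)+H(\Theta|L,B,B',\Omega,\Omega')\\
&\le\E[N']\log(4n)+O(D)+\log m-\E[N']\log\ell .
\end{align*}
Since $\log\ell-\log(4n)\ge r$, this gives $\E[N']=O(D/r)$. Recalling that $r=b\log n$,
\begin{equation}\label{eq:prefix}
H(B|L,\Theta,\Yb)=H(B'|L,B,\Theta,\Yb)\le\E[N']\log(4n)+1=O(D/b)+1 .
\end{equation}

\point{Step 5: the length is revealed.}
We use the following observation. Let $\zeta$ and $R$ be discrete, with $R$ independent of $L$. If $\E|\log\mathsf p(\zeta|L,R)+L-\alpha|\le\kappa$ for some constant $\alpha$, then
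\begin{equation}\label{eq:level}
I(L;\zeta|R)\ge\log n-2\log(1+\kappa)-10 .
\end{equation}
To see this, let $\chi=H(L|\zeta,R)$. Bayes' rule gives
\[
\log\mathsf p(\zeta|L,R)=\log\mathsf p(\zeta|R)+\log n+\log\mathsf p(L|\zeta,R).
\]
So the estimate $\fl{\alpha-\log n-\log\mathsf p(\zeta|R)}$ of $L$ has mean absolute error at most $\kappa+\chi+1$. By Lem. \ref{lem:facts}(a),
\[
\chi\le\log(2+\kappa+\chi)+3\le\log(1+\kappa)+\chi/2+5,
\]
which is \eqref{eq:level}.

By \eqref{eq:xi}, the observation applies to $\zeta=\Xb$, with $R$ constant and $\kappa=O(D)$. It also applies to $\zeta=\Yb$ and $R=\Theta$ with $\kappa=O(D)$. Indeed,
\[
\log\mathsf p(\Yb|L,\Theta)+L=\log\mathsf p(\Yb|L,B,\Theta)-\log\mathsf p(B|L,\Theta,\Yb),
\]
and the two terms on the right have mean modulus $O(D)$ by \eqref{eq:small} and \eqref{eq:prefix}. Thus
\begin{equation}\label{eq:reveal}
\min\{I(L;\Xb),\,I(L;\Yb|\Theta)\}\ge\log n-2\log D-O(1).
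\end{equation}

\point{Step 6: conclusion.}
By the definition of $\Delta$, the bound $\Delta\ge D-O(1)$ and \eqref{eq:reveal},
\begin{align*}
H(\Xb)+\beta\gamma&=h_0+\E[L]+\Delta+I(L;\Xb)\\
&\ge h_0+\E[L]+\log n+D-2\log D-O(1).
\end{align*}
This proves \eqref{eq:keya}. Next, by \eqref{eq:prefix} and \eqref{eq:reveal},
\begin{align*}
H(\Yb|\Theta)-\gamma&=I(L;\Yb|\Theta)+\E[L]-H(B|L,\Theta,\Yb)\\
&\ge\E[L]+\log n-2\log D-O(D/b)-O(1).
\end{align*}
Add $\beta$ times the second bound to the first, and choose $b$ so large that the term $\beta\cdot O(D/b)$ is at most $D/2$. Since $D/2-2(1+\beta)\log D$ is bounded below for $D\ge1$, we obtain \eqref{eq:keyb}.

\section{Proof of Th. \ref{th:gauss}}\label{app:gauss}

The loss is always non-negative, and for $c<1$ the input $X=0$ has loss $O(1)$. Assume therefore that $c\ge1$. Put $M=\fl{\min\{c,\rho\}}$ and write $\fl S=MK'+F'$ with $0\le F'<M$. By Lem. \ref{lem:facts}(a), $H(K'|K)=O(1)$ and $H(K,K')\le\log(c/M)+O(1)$. Since $H(\fl S)\ge h(S)\ge\log c$, we get
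\begin{equation}\label{eq:flat}
H(F'|K,K')\ge\log M-O(1).
\end{equation}

\point{Converse.}
For a pair $(\tilde X,\tilde F)$ with values in $\mathbb R\times\{0,\dots,M-1\}$, define
\[
\Phi=I_0+\sum_ap_aH_1(\tilde X+a\tilde F),\qquad I_0=\log M-H(\tilde F).
\]
In \eqref{eq:loss}, use $I(U;S|K)\ge I(U;F'|K,K')$ and condition every entropy on $(K,K',U)$. Given $(K,K')$, the variable $F$ differs from $F'$ by a constant plus a term of modulus at most one. By \eqref{eq:flat}, every admissible pair thus has $\Loss\ge\inf\Phi-O(1)$.

\point{Achievability.}
Fix any $(\tilde X,\tilde F)$ and any fading value $a_1$. Let $V$ be uniform on $\{0,\dots,M-1\}$ and independent of the pair, and let $F''=(\tilde F+V)\bmod M$. Then $F''$ is uniform and $I(V;F'')=I_0$. By Th. \ref{th:sfrl}, $V$ can be generated from $F''$ and an independent $T_0$, with
\[
H(V|T_0)\le I_0+\log(1+I_0)+4 .
\]

The causal encoder sets $F''=(F'+T_1)\bmod M$, where $T_1$ is a uniform dither. It generates $V$ using $T_0$, computes $\tilde F=(F''-V)\bmod M$, and generates $\tilde X$ from $\tilde F$ using further randomness $T_2$. The triple $T=(T_0,T_1,T_2)$ is independent of $S$. The input is the representative of $\tilde X-a_1V$ modulo $\rho$ in $(-\rho,0]$.

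We have $F'=\tilde F+V-T_1+\varepsilon M$ for some $\varepsilon\in\{0,\pm1\}$. Hence
\[
X+aF'\equiv(\tilde X+a\tilde F)+(a-a_1)V-aT_1+a\varepsilon M\pmod\rho .
\]
The left side has modulus $O(\rho)$, so its residue modulo $\rho$ determines it up to $O(1)$ possibilities. Together with $H(K'|K)=O(1)$, this shows that the entropy multiplying $p_a$ in \eqref{eq:loss} is at most
\[
H_1(\tilde X+a\tilde F)+H(V|T_0)+O(1),
\]
where the term $H(V|T_0)$ is absent for $a=a_1$. Therefore
\[
\Loss\le\Phi-I_0+(1-p_{a_1})\big(I_0+\log(1+I_0)+4\big)+O(1)\le\Phi+O(1),
\]
because $p_{a_1}>0$. Taking the infimum over $(\tilde X,\tilde F)$ and applying Lem. \ref{lem:loss} completes the proof.

\end{document}
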